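# Collaborative Bandits under Arbitrary Strategic Behavior: Balanced Penalties that Make Every Equilibrium Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ agents face the same linear bandit, pooling their data lowers per-agent regret from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{T/M})$. Krishnamurthy, Agarwal, Subramanian and Nickel use monetary penalties to support this rate at one equilibrium, against a restricted class of deviations.

We give a mechanism under which the average regret has this rate in *every* Nash equilibrium. Agents may choose hidden actions and fabricate reports adaptively, form cartels, and have different action sets. The penalties always sum to zero, no prior is used, and there are $O(d\log MT)$ communication events. The principal needs one additional resource: a single noisy arm pull of its own, or two if the action sets differ. We prove that no finite mechanism achieves this without a pull. For a principal with no pulls, a known prior and finite action sets of which the first spans the space, we still obtain an exact equilibrium with the same rate against all deviations.

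## 1. Introduction

Exploration in a shared bandit problem is a public good. Cooperating agents can each reduce their regret by a factor of $\sqrt M$ (Wang et al., 2020), but an agent who only exploits the data of others can do better still (Jung et al., 2020). Such free-riding is hard to prevent when the coordinating principal sees neither actions nor rewards.

Krishnamurthy et al. (2024) address it with an agent protocol, LsHon, and a penalty scheme, MonPen. They show that honesty is a Nash equilibrium and has regret $\tilde O(d\sqrt{T/M})$. Their result leaves three gaps.

First, the equilibrium is that of a single communication round. The payoff is the penalty alone, and a deviation changes the design matrix or adds a fixed shift to the estimate. Once agents count their regret and can adapt, no penalty makes LsHon an equilibrium on all instances (Proposition 1).

Second, they leave uniqueness open and give no upper bound on the regret of other equilibria. Uninformative equilibria are a familiar failure of mechanisms that check agents only against each other.

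Third, their agents have identical action sets, do not compete, and deviate one at a time.

> **Research Question.** *Can a principal secure the full benefit of collaboration in every equilibrium, when agents may use arbitrary strategies?*

### 1.1. Our contributions

**Mechanism.** We design BalPen (**Bal**anced **Pen**alty protocol) for the principal and QuadHon (**Quad**ratic-bonus **Hon**est protocol) for the agents. Let $\Delta$ bound the regret of a single step, and put

$$\Lambda=d\log\Big(1+\frac{MT}{d}\Big),\qquad F=(4\Lambda+d)\sqrt{\frac TM}+2\Delta\Lambda. \tag{1}$$

**Theorem 1** (Informal, see Thms. 3–5). *Suppose the principal can pull one arm, or two if action sets differ. An agent who follows* QuadHon *has expected regret plus penalty at most $F$, for every parameter and whatever the others do. In every Nash equilibrium the average regret is at most $F$, even with cartels. For finite action sets and Gaussian noise, a finite-precision version has exact equilibria, and these can be implemented with truthful reports.*

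The leading term of $F$ is optimal up to a logarithm, even for altruistic agents. We also study what happens without the pull.

**Theorem 2** (Informal, see Thm. 6). *If the principal pulls no arm, then on some instance every finite mechanism has an equilibrium with regret $\Omega(d\sqrt T)$. However, for any known prior and finite common action sets of which the first spans $\mathbb R^d$, some mechanism with no pulls has an exact equilibrium with per-agent regret $O(F+1)$.*

**Methods.** We do not test for dishonesty. The harm that false reports do to an honest agent is bounded by the error of the public estimate, summed over time. We charge each report for its effect on that error, at a price proportional to the time remaining. Summation by parts shows that the charges finance this bound on every sample path. The step from individual guarantees to all equilibria follows Csóka (2021). Appendix C credits the other ingredients.

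## 2. Setting & Preliminaries

**Communication setup.** A set $\mathcal A$ of $M$ agents sends simultaneous reports to a principal at communication events, and the principal replies. The principal never observes an agent's actions or rewards.

**Multi-agent linear bandit setting.** The parameter $\theta^*$ lies in a compact set $\Theta\subseteq[-1,1]^d$. At time $t\in[T]$, agent $a$ picks $x_{a,t}$ from a compact subset $\mathcal X_{a,t}$ of the unit ball and observes

$$y_{a,t}=\langle\theta^*,x_{a,t}\rangle+\eta_{a,t}.$$

The noises are independent, with mean zero and variance at most one. The action sets are public, fixed in advance, and together span $\mathbb R^d$. The regret is

$$R_a=\sum_{t=1}^T\max_{x\in\mathcal X_{a,t}}\langle\theta^*,x-x_{a,t}\rangle .$$

Each summand is at most a known $\Delta$. One can always take $\Delta=2\sqrt d$, and $\Delta=2$ if mean rewards lie in $[-1,1]$.

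An instance is *symmetric* if $\mathcal X_{a,t}=\mathcal X_t$ for all $a$. It is *finite Gaussian* if the action sets are finite and the noise is $\mathcal N(0,1)$. Krishnamurthy et al. study symmetric instances with Gaussian noise.

**Strategic agent.** A strategy is any randomized rule that chooses arms and reports from everything the agent has seen. So that expectations exist, we require its reports to have second moments bounded uniformly in $\theta^*$ whenever all earlier reports do.

**Agent-principal contract.** Agent $a$ pays a penalty $P_a$, possibly negative, and has utility $-R_a-P_a$. The agents share a nonempty set $\Pi$ of priors on $\Theta$, and agent $a$ minimizes the *loss*

$$L_a=\sup_{\pi\in\Pi}\mathbb E_\pi[R_a+P_a].$$

A single prior gives Bayes–Nash equilibrium. The set of all priors gives worst-case equilibrium, and our regret bounds then hold for every $\theta^*$.

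Some such criterion is needed. An agent who hard-codes the true $\theta^*$ can play optimally and simulate his reports. A profile that is an equilibrium for each $\theta^*$ separately would therefore need zero regret.

**Audit pulls.** Fix a basis $u_1,\dots,u_d$ of arms, with dual basis $u_1^*,\dots,u_d^*$. In an *audit pull* the principal draws $I$ uniformly from $[d]$, pulls $u_I$, observes a reward $Y$ with fresh noise, and sets $\tilde\theta=dYu_I^*$. Then $\mathbb E\tilde\theta=\theta^*$. The draw and its outcome stay secret until play ends.

## 3. Algorithm and Protocol Sketch

We sketch the symmetric case. Appendix D gives the general description.

**Agent protocol.** Round $k$ starts with a public estimate $\theta_{k-1}$ and design matrix $V_{k-1}$, and ends at time $\tau_k$. With $\gamma=\sqrt{MT}/2$, QuadHon plays an arm maximizing

$$\langle x,\theta_{k-1}\rangle+\gamma\|x\|^2_{V_{k-1}^{-1}}.$$

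It then reports $b_{a,k}$, the sum of $x_{a,t}y_{a,t}$ over the round.

**Principal protocol.** The principal takes all reports at face value and broadcasts the ridge estimate $\theta_k$. At the end it charges

$$P_a=\sum_k\frac{M(T-\tau_k)}{\gamma}\,\big\langle b_{a,k}-\bar b_k,\ \theta_k-\tilde\theta\big\rangle, \tag{2}$$

where $\bar b_k$ is the average report. In expectation, an agent pays when his report pushes the estimate further in the direction of its error than the average report does.

## 4. Conclusion

One noisy observation tells the principal almost nothing about $\theta^*$. Used to settle balanced penalties, it nevertheless lowers the regret of the worst equilibrium from $\Omega(d\sqrt T)$ to $\tilde O(d\sqrt{T/M}+d\Delta)$. The best trade-off between the number of audit pulls and the size of realized penalties remains open.

## A. Preliminaries

We write $\|x\|_V^2=x^\top Vx$. Logarithms are natural. A bar over an agent's quantity denotes its average over agents.

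| Notation | Description |
|---|---|
| $\tau_k$, $K$ | End of round $k$; number of rounds |
| $z_{a,t}$, $x_{a,t}$ | Prescribed arm; arm actually played |
| $G_{a,k}$, $b_{a,k}$ | Prescribed design and report of agent $a$ in round $k$ |
| $V_k$, $\theta_k$ | Public design and estimate after round $k$ |
| $\kappa_k$ | Stake in round $k$ |

## B. Technical Lemmas

These three facts are standard. For the first two, see Abbasi-Yadkori et al. (2011) and Lattimore & Szepesvári (2020, Ch. 24).

**Lemma 1.** *If $0\prec A\preceq B$, then $\operatorname{tr}(B^{-1}(B-A))\le\log\frac{\det B}{\det A}$ and $B\preceq\frac{\det B}{\det A}A$.*

*Proof.* The eigenvalues $\mu_i$ of $A^{-1/2}BA^{-1/2}$ are at least one. The claims say that $\sum_i(1-1/\mu_i)\le\sum_i\log\mu_i$ and $\max_i\mu_i\le\prod_i\mu_i$. □

**Lemma 2.** *Let $mT\ge d$, let every action set be $\{\pm d^{-1/2}\}^d$, and let the noise be $\mathcal N(0,1)$. Draw $\theta^*$ uniformly from $\{\pm\frac12\sqrt{d/(mT)}\}^d$. Then each of $m$ agents has expected regret at least $\frac d4\sqrt{T/m}$, even if they pool all data.*

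*Proof.* Flipping one coordinate of $\theta^*$ changes each mean reward by $(mT)^{-1/2}$. The two laws of the data thus have KL divergence at most $1/2$, and total variation at most $1/2$ by Pinsker's inequality. So each coordinate of each played arm has the wrong sign with probability at least $1/4$. Each wrong sign costs $(mT)^{-1/2}$. □

**Lemma 3** (Fan–Glicksberg; see Glicksberg, 1952). *Let $C$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $C$ to itself with closed graph and nonempty convex values has a fixed point.*

## C. Related Work

**Stochastic linear bandits.** Determinant-based switching is due to Abbasi-Yadkori et al. (2011). Bonuses with a term quadratic in $\|x\|_{V^{-1}}$ appear in Simchi-Levi et al. (2022), and in arXiv:2612.09742 and the work cited there. We use one because its regret inequality remains valid however wrong the estimate is.

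**Multi-agent settings.** Wang et al. (2020) obtain the cooperative rate. Mitra et al. (2022) bound regret when a minority of agents is adversarial. Our Theorem 3 allows all other agents to be adversarial, but it bounds regret net of compensation.

**Strategic agents.** The closest work is Krishnamurthy et al. (2024). We take from them the model and the use of prescribed arms that are deterministic within a round. Barnea et al. (2026) sustain a good equilibrium without money, assuming that actions and rewards are verifiable. They note that not sharing remains an equilibrium. Wei et al. (2024) elicit communication costs, and Pavamana & Singh (2026) price information while assuming that it is shared. Chen et al. (2023) use worst-case losses to study fabrication in mean estimation. We know of no earlier mechanism with the cooperative rate in all equilibria when actions and rewards are hidden.

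**Mechanism design.** Paying each agent the others' reported rewards supports a team-optimal policy as one equilibrium (cf. Mezzetti, 2004; Athey & Segal, 2013). That payment does not resist collusion, since two agents can inflate each other's receipts.

Csóka (2021; 2025) and Csóka et al. (2024) show that individual utility guarantees and budget balance control all equilibria and coalitions. We use this principle. Our contribution is to construct such a guarantee when everyone's payoff depends on a common unknown parameter, learned from the others' unverifiable experiments. In an allocation problem, arXiv:2612.46168 also combines cancelling payments, fixed-point existence and a truthful direct implementation.

The form of (2) draws on market scoring rules (Hanson, 2003), their discounted versions (Dimitrov & Sami, 2008), and self-financed wagering (Lambert et al., 2008). Gao et al. (2019) study limited ground truth in static elicitation. Theorem 6(b) builds on peer prediction (Miller et al., 2005).

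## D. Complete Description of Our Mechanism and Algorithm

Set $\gamma=\sqrt{MT}/2$, $\tau_0=0$, $V_0=W_0=I$ and $\theta_0=0$. At a time $t$ in round $k$, the prescribed arms and the running design are

$$z_{a,t}\in\arg\max_{x\in\mathcal X_{a,t}}\Big\{\langle x,\theta_{k-1}\rangle+\gamma\|x\|^2_{V_{k-1}^{-1}}\Big\},\qquad W_t=W_{t-1}+\sum_a z_{a,t}z_{a,t}^\top. \tag{3}$$

Ties are broken by one fixed measurable rule. Write $w_{a,t}=\|z_{a,t}\|_{V_{k-1}^{-1}}$. The round ends at the first $t$ with $\det W_t>2\det V_{k-1}$ or $t=T$. We then put

$$\tau_k=t,\qquad V_k=W_t,\qquad G_{a,k}=\sum_{s=\tau_{k-1}+1}^{\tau_k}z_{a,s}z_{a,s}^\top,\qquad \kappa_k=\frac{M(T-\tau_k)}\gamma .$$

All these quantities are determined at the start of the round.

### D.1. Agent Protocol

In each round $k$, QuadHon plays $x_{a,t}=z_{a,t}$ and then reports

$$b_{a,k}=\sum_{t=\tau_{k-1}+1}^{\tau_k}z_{a,t}y_{a,t}.$$

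### D.2. Principal Protocol

BalPen proceeds as follows.

1. At time $\tau_k$, collect the reports $b_{a,k}\in\mathbb R^d$. Broadcast $V_k$ and $\theta_k=V_k^{-1}\sum_{j\le k}\sum_a b_{a,j}$.
2. At the end, compute the credits $c_a=c_a^{\rm exp}+c_a^{\rm noise}$, where
$$c_a^{\rm exp}=\sum_t\min\{\Delta,2\gamma w_{a,t}^2\},\qquad c_a^{\rm noise}=\sum_k\kappa_k\operatorname{tr}(V_k^{-1}G_{a,k}).$$
3. With two independent audit estimates $\tilde\theta,\tilde\theta'$, charge
$$P_a=C_a-\bar C,\qquad C_a=\sum_k\kappa_k\big\langle b_{a,k}-G_{a,k}\tilde\theta',\ \theta_k-\tilde\theta\big\rangle-c_a. \tag{4}$$

In a symmetric instance, $G_{a,k}$ and $c_a$ do not depend on $a$. Then $\tilde\theta'$ and the credits cancel, (4) reduces to (2), and one pull suffices.

## E. Results and Discussion

We state the results here and prove them in Appendix F. The first explains why we do not try to make a low-switching protocol itself the equilibrium.

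**Proposition 1.** *Let $d=1$ and $\mathcal X_t=\{-1,1\}$, with $\mathcal N(0,1)$ noise. Suppose some round after the first has at least two steps. Take any integrable penalty computed from reports and audit pulls. If all agents follow* LsHon*, or all follow* QuadHon*, then one agent has a deviation that is strictly profitable for every $\theta^*\neq0$.*

We instead use QuadHon as an option that every agent always has.

**Theorem 3** (Guarantee for an honest agent). *Under* BalPen*, $\sum_aP_a=0$ and $K\le2\Lambda+1$ on every sample path. If agent $a$ follows* QuadHon*, then for every $\theta^*\in\Theta$,*

$$\mathbb E_{\theta^*}[R_a+P_a]\le F.$$

*The other agents may use any strategies, pool their observations, and know $\theta^*$.*

**Theorem 4** (Regret in every equilibrium). *Fix $\Pi$ and $\varepsilon\ge0$. Consider a profile in which no agent lowers his loss by more than $\varepsilon$ by switching to* QuadHon*. This includes every $\varepsilon$-Nash equilibrium, every coarse correlated equilibrium, and the all-honest profile. Then $L_a\le F+\varepsilon$ for every $a$, and*

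$$\frac1M\sum_a\mathbb E_\pi R_a\le F+\varepsilon\qquad\text{for every }\pi\in\Pi. \tag{5}$$

*The regret bound extends in two ways.*

*(a) Cartels. Partition the agents into groups that share observations and minimize $\sup_{\pi\in\Pi}\mathbb E_\pi$ of their members' average regret plus penalty. Then (5) holds in every $\varepsilon$-Nash equilibrium among the groups.*

*(b) Rivalry. Replace $R_a+P_a$ in the loss by $R_a+P_a-\sum_{a'}\alpha_{aa'}R_{a'}$, where $\alpha_{aa'}\ge0$ and $\sum_a\alpha_{aa'}\le\alpha<1$. Then (5) holds in every $\varepsilon$-Nash equilibrium with right side $(F+\varepsilon)/(1-\alpha)$.*

The mechanism does not depend on $\Pi$, the cartels or the rivalries. By Lemma 2, the leading term of $F$ is optimal up to its logarithm. Some additive term is unavoidable, because the regret of the first step does not vanish as $M\to\infty$. Krishnamurthy et al. state their rate with $\sqrt{\log MT}$, but the last line of their proof multiplies two such factors, which gives the logarithm in (1).

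Next we show that equilibria exist. In the *grid version* of BalPen, reports must lie in $Q_N=N^{-2}\mathbb Z^d\cap[-N,N]^d$, and QuadHon sends a nearest grid point.

**Theorem 5** (Exact and truthful equilibria). *Consider a finite Gaussian instance. For all sufficiently large integers $N$, depending only on $M,T,d$, the grid version has the following properties.*

*(a) Theorems 3 and 4 hold with $F+1$ in place of $F$.*

*(b) For every $\Pi$, an exact Nash equilibrium exists. A symmetric instance has a symmetric equilibrium. In it, every agent has zero expected penalty and expected regret at most $F+1$ under every $\pi\in\Pi$.*

*(c) Given any equilibrium, the principal can add an option to submit raw data, so that the same outcome arises at an exact equilibrium in which all agents report their true arms and rewards. Part (a) continues to hold.*

Finally, we remove the audit pull. A mechanism is *finite* if it has a bounded number of communication events, finite message sets and integrable penalties.

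**Theorem 6** (A principal with no pulls).

*(a) For $T\ge d$, there are a symmetric finite Gaussian instance and a prior on which every finite mechanism without pulls has a Bayes–Nash equilibrium with $\mathbb E R_a\ge d\sqrt T/4$ for all $a$.*

*(b) Let $M\ge3$ and $T\ge2$. Take any symmetric finite Gaussian instance in which $\mathcal X_1$ spans $\mathbb R^d$, and any prior $\pi$. There is a mechanism without pulls, with bounded penalties summing to zero, that has an exact Bayes–Nash equilibrium satisfying*

$$\mathbb E_\pi P_a=0,\qquad \mathbb E_\pi R_a\le 2F+\Delta+2\qquad\text{for all }a.$$

The grid version of BalPen is finite. Theorems 5 and 6(a) therefore show that, among finite mechanisms for symmetric instances, one pull is both necessary and sufficient to make every equilibrium near-optimal.

## F. Missing Proofs from Section E

### F.1. Proof of Proposition 1

Since $x^2=1$, the designs and communication times are deterministic. The products $x_{a,t}y_{a,t}=\theta^*+x_{a,t}\eta_{a,t}$ are i.i.d. $\mathcal N(\theta^*,1)$ however the arms are chosen. Honest reports depend only on these products. An agent who changes his arms and reports the resulting data therefore leaves the joint law of all messages and penalties unchanged.

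After an event at time $\tau>0$, both protocols play the sign of the sum of the $M\tau$ pooled products. At time $\tau+2$, let the agent add his own product from time $\tau+1$ before taking the sign. His error probability at that step falls from $\mathbb P\{\mathcal N(0,1)>|\theta^*|\sqrt{M\tau}\}$ to $\mathbb P\{\mathcal N(0,1)>|\theta^*|\sqrt{M\tau+1}\}$. His expected regret at other steps is unchanged. □

### F.2. Proof of Theorem 3

Fix $\theta^*$ and define

$$\xi_{a,k}=b_{a,k}-G_{a,k}\theta^*,\qquad Z_k=V_k(\theta_k-\theta^*),\qquad \Phi_k=\|\theta_k-\theta^*\|^2_{V_k}=\|Z_k\|^2_{V_k^{-1}}.$$

Then $Z_k-Z_{k-1}=\sum_a\xi_{a,k}$ and $\Phi_0=\|\theta^*\|^2\le d$. Also put

$$D_a=\sum_k\kappa_k\langle\xi_{a,k},\theta_k-\theta^*\rangle,\qquad \mathcal E=\frac1{2\gamma}\sum_k(\tau_k-\tau_{k-1})\Phi_{k-1}.$$

The audit estimates are unbiased, and independent of each other and of the play. Hence

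$$\mathbb E P_a=\mathbb E\big[D_a-c_a-\bar D+\bar c\big]. \tag{6}$$

We need four lemmas. The first three hold on every sample path, for arbitrary reports.

**Lemma 4** (Harm from a wrong estimate). *If agent $a$ plays the prescribed arms, then $R_a\le c_a^{\rm exp}+\mathcal E$.*

*Proof.* Let $t$ lie in round $k$. Write $V=V_{k-1}$, $\Phi=\Phi_{k-1}$, $z=z_{a,t}$ and $u=\theta^*-\theta_{k-1}$. For every $x$,

$$|\langle u,x\rangle|\le\|x\|_{V^{-1}}\sqrt\Phi\le\gamma\|x\|^2_{V^{-1}}+\frac\Phi{4\gamma}.$$

Let $x^*$ be optimal in $\mathcal X_{a,t}$. Apply this inequality to $x^*$, then use (3), then apply it to $z$:

$$\begin{aligned}
\langle\theta^*,x^*\rangle&\le\langle\theta_{k-1},x^*\rangle+\gamma\|x^*\|^2_{V^{-1}}+\frac\Phi{4\gamma}\\
&\le\langle\theta_{k-1},z\rangle+\gamma w_{a,t}^2+\frac\Phi{4\gamma}\\
&\le\langle\theta^*,z\rangle+2\gamma w_{a,t}^2+\frac\Phi{2\gamma}.
\end{aligned}$$

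The regret of the step is also at most $\Delta$, so it is at most $\min\{\Delta,2\gamma w_{a,t}^2\}+\Phi/(2\gamma)$. Sum over $t$. □

**Lemma 5** (The charges cover the harm). $\bar D\ge\mathcal E-dT/(2\gamma)$.

*Proof.* By convexity of the squared norm, and because $V_k^{-1}\preceq V_{k-1}^{-1}$,

$$\begin{aligned}
\sum_a\langle\xi_{a,k},\theta_k-\theta^*\rangle&=\langle Z_k-Z_{k-1},V_k^{-1}Z_k\rangle\\
&\ge\tfrac12\Big(\|Z_k\|^2_{V_k^{-1}}-\|Z_{k-1}\|^2_{V_k^{-1}}\Big)\ge\tfrac12(\Phi_k-\Phi_{k-1}).
\end{aligned}$$

Multiply by $\kappa_k/M=(T-\tau_k)/\gamma\ge0$ and sum by parts, using $\tau_0=0$ and $\tau_K=T$:

$$\bar D\ge\frac1{2\gamma}\sum_{k=1}^K(T-\tau_k)(\Phi_k-\Phi_{k-1})=\frac1{2\gamma}\Big(\sum_{k=1}^K(\tau_k-\tau_{k-1})\Phi_{k-1}-T\Phi_0\Big).$$

Since $\Phi_0\le d$, the claim follows. □

**Lemma 6** (Total credit). *We have $K\le2\Lambda+1$ and*

$$\bar c\le \frac{4\gamma\Lambda}M+2\Delta\Lambda+\frac{T\Lambda}\gamma .$$

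*Proof.* Since $\operatorname{tr}W_T\le d+MT$, the AM–GM inequality gives $\log\det W_T\le\Lambda$. Call a time $t$ in round $k$ a *jump* if $\det W_t>2\det V_{k-1}$. Each jump ends a round in which the determinant more than doubles. There are thus at most $\Lambda/\log2\le2\Lambda$ jumps. Every round but possibly the last ends in a jump, which bounds $K$.

The jumps contribute at most $2\Lambda M\Delta$ to $\sum_ac_a^{\rm exp}$. At any other time, Lemma 1 gives $V_{k-1}^{-1}\preceq2W_t^{-1}$, and then

$$\sum_a2\gamma w_{a,t}^2\le4\gamma\operatorname{tr}\big(W_t^{-1}(W_t-W_{t-1})\big)\le4\gamma\log\frac{\det W_t}{\det W_{t-1}}.$$

These times contribute at most $4\gamma\Lambda$ in total. Finally, by Lemma 1,

$$\sum_ac_a^{\rm noise}\le\frac{MT}\gamma\sum_k\operatorname{tr}\big(V_k^{-1}(V_k-V_{k-1})\big)\le\frac{MT\Lambda}\gamma.$$

Add the three bounds and divide by $M$. □

**Lemma 7** (Charge of an honest agent). *If $a$ follows* QuadHon*, then $\mathbb E D_a\le\mathbb E c_a^{\rm noise}$.*

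*Proof.* Let $\mathcal G_t$ be generated by $\eta_{a,1},\dots,\eta_{a,t}$, together with all noise and randomization of the other agents over the whole horizon. Put $\tau_k=T$ for $k>K$. Each $\tau_{k-1}$ is a stopping time for this filtration. Condition on $\mathcal G_{\tau_{k-1}}$, on the event $\tau_{k-1}<T$ that round $k$ takes place.

This fixes the prescribed arms of the round, and also $\tau_k$, $V_k$ and $\kappa_k$. It fixes the other agents' reports in round $k$, because they hear nothing from $a$ during the round. It therefore fixes

$$U=Z_{k-1}+\sum_{a'\ne a}\xi_{a',k}.$$

By honesty, $\xi_{a,k}=\sum_{t=\tau_{k-1}+1}^{\tau_k}z_{a,t}\eta_{a,t}$. This vector has conditional mean zero and conditional covariance at most $G_{a,k}$. Since $\theta_k-\theta^*=V_k^{-1}(U+\xi_{a,k})$,

$$\mathbb E\big[\langle\xi_{a,k},\theta_k-\theta^*\rangle\mid\mathcal G_{\tau_{k-1}}\big]=\mathbb E\big[\|\xi_{a,k}\|^2_{V_k^{-1}}\mid\mathcal G_{\tau_{k-1}}\big]\le\operatorname{tr}(V_k^{-1}G_{a,k}).$$

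Multiply by $\kappa_k$, take expectations, and sum over the at most $T$ rounds. □

*Proof of Theorem.* Budget balance is immediate from (4), and Lemma 6 bounds $K$. Combine (6) with Lemmas 4 and 5. The terms $\mathcal E$ and $c_a^{\rm exp}$ cancel, leaving

$$\mathbb E[R_a+P_a]\le\mathbb E\big[D_a-c_a^{\rm noise}\big]+\frac{dT}{2\gamma}+\mathbb E\bar c .$$

By Lemmas 6 and 7, the right side is at most

$$\frac{dT}{2\gamma}+\frac{4\gamma\Lambda}M+\frac{T\Lambda}\gamma+2\Delta\Lambda,$$

which equals $F$ at $\gamma=\sqrt{MT}/2$. □

### F.3. Proof of Theorem 4

By Theorem 3, switching to QuadHon gives loss at most $F$. Hence $\mathbb E_\pi[R_a+P_a]\le L_a\le F+\varepsilon$ for every $a$ and every $\pi\in\Pi$. Averaging over $a$ and using $\sum_aP_a=0$ gives (5).

For (a), a group can have all its members follow QuadHon, and Theorem 3 then applies to each of them. In equilibrium, each group's average expected regret plus penalty is therefore at most $F+\varepsilon$ under every $\pi\in\Pi$. Weight the groups by size and add.

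For (b), regrets are nonnegative, so QuadHon still gives loss at most $F$. Adding the equilibrium inequalities under a fixed $\pi$ gives $(1-\alpha)\sum_a\mathbb E_\pi R_a\le M(F+\varepsilon)$. □

### F.4. Proof of Theorem 5

**(a)** Only Lemma 7 is affected by rounding. In this part, implied constants depend only on $M,T,d$.

Let $b$ be the exact honest report, $\xi=b-G_{a,k}\theta^*$, and $b+e$ the rounded report. If $\|b\|_\infty\le N$, then $\|e\|\le\sqrt d\,N^{-2}$. Otherwise $\|e\|\le\|b\|$, because $0\in Q_N$. Since $\|b\|\le\sum_t(\sqrt d+|\eta_{a,t}|)$,

$$\mathbb E\|e\|^2\le dN^{-4}+N^{-4}\,\mathbb E\|b\|^6=O(N^{-4}).$$

All reports lie in $Q_N$, so $\|U\|=O(N)$. As $V_k\succeq I$,

$$\big|\langle\xi+e,V_k^{-1}(U+\xi+e)\rangle-\langle\xi,V_k^{-1}(U+\xi)\rangle\big|\le\|e\|\big(\|U\|+2\|\xi\|+\|e\|\big).$$

The right side has expectation $O(1/N)$. So Lemma 7 holds with an additive error $O(1/N)$, which is at most one for large $N$.

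**(b)** An agent's *transcript* lists his arms, his reports and the broadcasts he receives, but not his rewards. There are finitely many partial transcripts $h$. For $y\in\mathbb R^T$, let $\rho(h,y)$ be the probability that his strategy makes the choices in $h$ when it is fed the rewards $y$ and the broadcasts in $h$. Then:

- $0\le\rho\le1$ and $\rho(\emptyset,\cdot)=1$.
- Appending a broadcast to $h$ leaves $\rho$ unchanged.
- At a decision point $h$, $\sum_c\rho(hc,\cdot)=\rho(h,\cdot)$, and each $\rho(hc,\cdot)$ depends only on rewards seen before the choice $c$.

Conversely, any such $\rho$ comes from the strategy that chooses $c$ with probability $\rho(hc,y)/\rho(h,y)$. These conditions define a bounded, convex, weak\* closed set in a finite product of copies of $L^\infty(\mathbb R^T)$. It is weak\* compact by the Banach–Alaoglu theorem.

For a complete transcript $h$ with arms $x_1,\dots,x_T$, put

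$$p(h,\theta)=\int\rho(h,y)\prod_t\varphi\big(y_t-\langle\theta,x_t\rangle\big)\,dy,$$

where $\varphi$ is the standard normal density. As $\theta$ ranges over $\Theta$, these product densities form a norm-compact subset of $L^1$. So $\rho\mapsto p(h,\cdot)$ is continuous from our weak\* compact set into $C(\Theta)$ with the supremum norm.

A tuple $(h_a)_a$ whose broadcasts agree with its reports has probability $\prod_ap_a(h_a,\theta)$ under $\theta$. Given the tuple, the regret and the audit-averaged penalty are continuous functions of $\theta$. Hence $\theta\mapsto\mathbb E_\theta[R_a+P_a]$, as an element of $C(\Theta)$, is jointly continuous in the strategies and affine in each. Thus $L_a$ is jointly continuous, and convex in $\rho_a$.

Lemma 3, applied to the best-response correspondence, gives an equilibrium. In a symmetric instance, apply it instead to the correspondence that sends $\rho$ to the best responses against $(\rho,\dots,\rho)$. In the resulting equilibrium the agents are exchangeable under each $\theta^*$. Their expected regrets are equal, and their expected penalties are equal and sum to zero. Part (a) gives the bound.

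**(c)** This is the revelation principle. Let $\sigma$ be an equilibrium, written in the behavioral form above. Allow an agent to submit a history of arms and rewards in place of a grid report. The principal then draws the report that $\sigma_a$ would send, given that history and the earlier messages. It uses this report and tells it to the agent.

The agent could have made the same draw himself, so the option gives him no new possibilities. Playing arms by $\sigma_a$ and submitting the true history reproduces $\sigma_a$, and is therefore a best response. QuadHon remains available, so (a) still holds. □

### F.5. Proof of Theorem 6(a)

Use the instance and prior of Lemma 2 with $m=1$. Consider the game in which agents only exchange messages with the principal and minimize expected penalty. It is finite, so it has a mixed equilibrium. Let each agent send messages according to this equilibrium, ignoring his rewards. Let him choose arms by a Bayes-optimal single-agent policy, ignoring the messages.

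Take any deviation by agent $a$. First condition on $\theta^*$, his noise and his private coins. His messages now follow a pure strategy of the message game, and the others' message strategies are unaffected by the conditioning. So his expected penalty does not fall.

Next condition instead on the principal's coins and the others' message coins. These are independent of $\theta^*$ and of his noise. His arms now follow a single-agent policy, so his expected regret does not fall either.

The profile is thus an equilibrium, and Lemma 2 bounds its regret. □

### F.6. Proof of Theorem 6(b)

Two agents will supply the audit at time 1. The difficulty is that an agent cannot be made to play an arbitrary arm, since another arm may be more informative. We first show that the arms he can be made to play are enough to estimate $\theta^*$.

Let $\theta\sim\pi$, and for $x\in\mathcal X_1$ let $y_x=\langle\theta,x\rangle+\eta$. For $f\in L^2(\pi)$, define

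$$\hat f(x,y)=\mathbb E[f(\theta)\mid y_x=y],\qquad (S_xf)(\theta)=\mathbb E[\hat f(x,y_x)\mid\theta].$$

Bayes' formula defines $\hat f$ for every $y$. Both $\hat f$ and $S_xf$ are bounded if $f$ is. We have

$$\langle g,S_xf\rangle_\pi=\mathbb E[\hat g(x,y_x)\hat f(x,y_x)],$$

so $S_x$ is a bounded, self-adjoint, positive semidefinite operator. Let $H=(\bigcap_x\ker S_x)^\perp$. Call an operator $S\in\{S_x\}$ *exposed* if the relatively open set

$$O_S=\{f\in H:\ \langle f,Sf\rangle_\pi>\langle f,S_xf\rangle_\pi\text{ whenever }S_x\ne S\}$$

is nonempty. Let $S^1,\dots,S^n$ be the distinct exposed operators and $S^{\rm av}$ their average.

**Lemma 8.** *The space $H$ contains the coordinate functions of $\theta$. There is at least one exposed operator, and $\{S^{\rm av}h:h\text{ bounded}\}$ is dense in $H$.*

*Proof.* If $S_xg=0$, then $\hat g(x,y_x)=0$ almost surely. Hence $\mathbb E[g(\theta)\langle\theta,x\rangle]=\mathbb E[g(\theta)y_x]=0$. So $\langle\cdot,x\rangle\in H$ for each $x\in\mathcal X_1$, and these arms span $\mathbb R^d$.

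Each $S_x$ vanishes on $H^\perp$ and maps into $H$. If $S_x\ne S_{x'}$, the quadratic form of their difference is therefore nonzero on $H$. Its zero set is closed and has empty interior. Outside finitely many such sets, a unique operator maximizes $\langle f,S_xf\rangle_\pi$. So $n\ge1$, and $\bigcup_jO_{S^j}$ is dense in $H$.

Suppose $S^{\rm av}f=0$ for some nonzero $f\in H$. Then $\langle f,S^jf\rangle_\pi=0$ for all $j$, while $\langle f,S_xf\rangle_\pi>0$ for some $x$. By continuity, a neighborhood of $f$ misses every $O_{S^j}$, contradicting density. So $\ker S^{\rm av}=H^\perp$. By self-adjointness, the range of $S^{\rm av}$ is dense in $H$. Bounded functions are dense in $L^2(\pi)$, which completes the proof. □

By Lemma 8, choose bounded $h_1,\dots,h_n$ with $f_j:=S^{\rm av}h_j\in O_{S^j}$. For a $\delta>0$ fixed below, choose bounded $g_1,\dots,g_d$ such that $S^{\rm av}g_i$ is within $\delta$ of the $i$-th coordinate function in $L^2(\pi)$.

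**The mechanism.**

1. A public uniformly random permutation forms two teams, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, and names one *auditor* in each.
2. Each auditor privately receives an independent uniform task $j\in[n]$. Right after time 1, he privately reports a pair $(x,y)\in\mathcal X_1\times\mathbb R$.
3. On times $2,\dots,T$, each team runs its own grid version of BalPen, with separate broadcasts. Its *team penalties* (2) use $\tilde\theta=(\hat g_i(x',y'))_{i\le d}$, where $(x',y')$ is the report of the other team's auditor.
4. An auditor with task $j$ and report $(x,y)$ also pays the *score* $s\,(\hat f_j(x,y)-\hat h_j(x',y'))^2$. The two scores are divided equally among the $M-2$ non-auditors.

The penalties are bounded and sum to zero. An auditor *complies* if he plays an arm $x$ with $S_x=S^j$ and reports the true pair. His first arm is chosen independently of $\theta$, so compliance gives

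$$\mathbb E[\hat h(x,y)\mid\theta]=(S^{\rm av}h)(\theta)\qquad\text{for every bounded }h. \tag{7}$$

**Parameters.** First fix $N$ as in Theorem 5, for both team sizes. A team penalty is affine in $\tilde\theta$, with a coefficient vector whose norm is bounded by some constant $B$. Given $\theta$, the estimate $\tilde\theta$ is independent of that team's play. If the other auditor complies, (7) shows that replacing $\tilde\theta$ by $\theta$ changes the expected team penalty by at most $B\sqrt d\,\delta$. Choose $\delta$ to make this at most one, and fix the $g_i$.

Let $L$ bound the absolute value of regret plus team penalty over all play. Let $\beta>0$ be the least value of $\langle f_j,(S^j-S_x)f_j\rangle_\pi$ over all $j$ and $x$ with $S_x\neq S^j$, with $\beta=1$ if there is no such pair. Set $s=2L/\beta$.

**Compliance is optimal.** Suppose the other auditor complies, and condition on our auditor's task $j$. By (7), $\hat h_j(x',y')$ has conditional mean $f_j(\theta)$ given $\theta$. It is also conditionally independent of our auditor's data. If his report produces the forecast $\psi$, his expected score is therefore $s\,\mathbb E(\psi-f_j(\theta))^2$ plus a term he cannot affect. Given that he plays $x$,

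$$\mathbb E(\psi-f_j(\theta))^2\ge\|f_j\|_\pi^2-\langle f_j,S_xf_j\rangle_\pi,$$

with equality for the true report. His report affects nothing else in his loss, so telling the truth is optimal whichever arm he plays.

Playing an arm with $S_x\ne S^j$ raises his expected score by at least $s\beta=2L$. It lowers the rest of his loss by at most $2L$. Hence every strategy can be replaced by a compliant one with no greater loss.

**Existence.** Restrict both auditors to comply. The expected scores are then constants, since they depend on the arms only through the operators $S^j$. The game splits into two team games.

The proof of Theorem 5(b) applies to each, with the task included in the auditor's transcript as an initial chance move. The only other change is that $\tilde\theta$ has conditional mean $((S^{\rm av}g_i)(\theta))_i$. This is continuous in $\theta$, being an average of Gaussian smoothings of bounded functions. So the restricted game has an equilibrium. Since compliance is optimal, it is also an equilibrium of the unrestricted game.

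**Regret.** Each team has between $M/3$ and $M$ members, so its value of (1) is at most $\sqrt3F\le2F$. Any agent can follow QuadHon from time 2 onward without changing the scores. His expected regret plus team penalty is then at most

$$\Delta+(2F+1)+1.$$

The three terms come from the first step, Theorem 5(a), and the choice of $\delta$. The same bound therefore holds for every agent in equilibrium. Team penalties sum to zero, so it also bounds the average regret.

Finally, use the same role-based equilibrium for every permutation. The agents are then exchangeable, so each has the average expected regret and zero expected penalty. □

## G. Limitations

Theorems 3–5 require an audit pull, which the model of Krishnamurthy et al. does not provide. Theorem 6(b) avoids it, but it needs a known prior and a spanning first action set, and it does not exclude bad equilibria.

BalPen and QuadHon are explicit, but the exact equilibria come from a fixed-point theorem, and we prove their existence only for finite Gaussian instances. In an asymmetric equilibrium we bound each agent's loss and the average regret, not each agent's regret alone.

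As in the earlier work, agents are risk-neutral with unlimited liability. Under Gaussian noise, our penalties for honest or grid reports have finite moments of every order, whereas the honest MonPen penalty has infinite variance. Their realized values can still be much larger than $F$.
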